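# Repairing Monotonicity by Random Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edge tester of Goldreich, Goldwasser, Lehman, Ron and Samorodnitsky picks a random edge of $\{0,1\}^n$ and rejects if the function decreases along it. We study what happens when it instead exchanges the two values and carries on. Measure time so that each edge is picked once per unit on average. We prove that the expected distance of any Boolean function from monotonicity is halved in time $O(\log^9 n)$, and that any function with a totally ordered range becomes monotone in expected time $O(n\log^9 n)$. Both bounds are optimal up to the polylogarithmic factor. The analysis of the tester yields only $O(n)$ and $O(n^2)$.

The proof combines a reflection argument, which shows that the mean of the process becomes monotone, with a covering argument, which shows that the process usually stays close to its mean.

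## 1. Introduction

This paper asks how quickly the standard monotonicity test can *repair* the function it examines. An *edge* is a pair $(u,v)$ of $n$-bit strings in which $v$ results from $u$ by changing one 0 to 1. It is *violated* by $f$ if $f(u)>f(v)$, and $f$ is *monotone* if no edge is violated. To *switch* a violated edge is to exchange its two values. For Boolean $f$, let $\epsilon_{\mathrm M}(f)$ be the least fraction of values that must be changed to make $f$ monotone.

We consider the procedure that repeatedly picks a uniformly random edge and switches it if it is violated. We show that it reduces $\epsilon_{\mathrm M}$ geometrically, and that each halving requires only polylogarithmically many visits per edge.

### 1.1. Perspective

Goldreich, Goldwasser, Lehman, Ron and Samorodnitsky [4] use random edges in their tester and switches in its analysis. Their operator $S_i$ switches *all* violated edges of direction $i$ at once. It does not increase the number of violated edges in any direction, so $S_n\cdots S_1f$ is monotone. Thus one visit per edge repairs $f$, provided that the visits are coordinated across the whole cube.

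The tester's own visits are not coordinated, and then this argument fails. A single switch can create $n-1$ violations. In a typical run the number of violated edges can grow by a factor of order $\sqrt n$ (Proposition 4). Our question is how much time this lack of coordination costs.

### 1.2. The natural repair procedure

**Algorithm 1.** Given a function $f$ on $\{0,1\}^n$, repeat the following.

1. Select an edge $(u,v)$ uniformly at random.
2. If $f(u)>f(v)$, exchange the two values.

We perform the iterations at the points of a Poisson process of rate $n2^{n-1}$. Equivalently, each edge has an independent Poisson clock of rate 1. Let $f_t$ denote the function at time $t$. For Boolean $f$ this is the totally asymmetric exclusion process on the Boolean lattice. It never differs from $f$ on more than a $2\epsilon_{\mathrm M}(f)$ fraction of the domain (Section 2), so only its speed is in question. Throughout, $n\ge2$.

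**Theorem 1.** *There is an integer $\tau=O(\log^9 n)$ such that, for every $f:\{0,1\}^n\to\{0,1\}$ and every $t\ge0$,*
$$\mathbb E\,\epsilon_{\mathrm M}(f_t)\le 2^{-\lfloor t/\tau\rfloor}\,\epsilon_{\mathrm M}(f).$$

The theorem holds however small $\epsilon_{\mathrm M}(f)$ is. A non-monotone function has distance at least $2^{-n}$, so Markov's inequality gives:

**Corollary 2.** *Algorithm 1 makes every Boolean function monotone in expected time $O(n\log^9 n)$, that is, in an expected $O(n^22^n\log^9n)$ iterations.*

For moderate accuracy we determine the time up to a constant factor.

**Theorem 3.** *For every Boolean $f$ and every $t\ge24\log n$, we have $\mathbb E\,\epsilon_{\mathrm M}(f_t)=O(\log n/\sqrt n)$.*

**Proposition 4.**

1. *There is a Boolean $f$ with $\mathbb E\,\epsilon_{\mathrm M}(f_t)=e^{-t}\epsilon_{\mathrm M}(f)$ for all $t$, whose expected time to become monotone is $(\ln2-o(1))n$.*
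2. *For $f(x)=1-x_1$ we have $\mathbb E\,\epsilon_{\mathrm M}(f_t)\ge\frac12e^{-2t}-O((1+t)/\sqrt n)$. Moreover, at some time $t\le2$ the expected number of violated edges is $\Omega(\sqrt n)$ times the initial number.*

Hence Theorem 1 and Corollary 2 are tight up to the factor $\log^9n$. Also, for each fixed $0<\gamma<1/2$, the worst-case time to reach expected distance $n^{-\gamma}$ is $\Theta(\log n)$.

**Previous bounds.** We know of no earlier analysis of Algorithm 1. The main inequality of [4], together with a count of the possible switches, gives Theorem 1 with $\tau=4n$ (Section 2). This gives a total time of $O(n^2)$.

### 1.3. Extensions

**Other ranges.** Switching commutes with thresholding. A function with a totally ordered range has at most $2^n$ distinct thresholds, and it is monotone once all of them are. By Theorem 1, it is still non-monotone at time $t$ with probability at most $4^n2^{-\lfloor t/\tau\rfloor}$. So Corollary 2 holds for every totally ordered range.

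**Continuing faults.** Suppose that an adversary, who sees the past, alters up to $\eta2^n$ values of a Boolean function in each unit of time. By inequality (2) below, over a period of length $\tau$ the run stays within distance $\tau\eta$ of a fault-free run with the same start and clocks. The expected distance from monotonicity at time $t$ is therefore at most $2^{-\lfloor t/\tau\rfloor}+3\tau\eta$.

### 1.4. Techniques

Although violations multiply in a single run, they are under control in the *mean* function $\mathbb Ef_t$. We prove this by coupling the process with a copy that uses mirror-image clocks. If the current function were periodically replaced by its mean, its violations would decay geometrically. The error caused by such a replacement is what we call *noise*.

A variance computation bounds the noise by about $2^n/\sqrt n$, and this gives Theorem 3. For Theorem 1 the noise must be small relative to $2^n\epsilon_{\mathrm M}(f)$, even when all activity is confined to a tiny and irregular part of the cube. We show that, in most periods, the change in the function is approximately described by a short list of subcubes. There are few such lists, so concentration of measure makes the change predictable.

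### 1.5. Related work

The closest work concerns the *directed heat flow*, studied on $[0,1]^n$ by Ferreira Pinto [3] and on $\{0,1\}^n$ by Fei and Ferreira Pinto [2]. This deterministic flow moves mass continuously along all violated edges, and it converges at a dimension-free rate. It has the same instantaneous drift as Algorithm 1. The drift is nonlinear, however, so the flow does not describe $\mathbb Ef_t$.

Khot, Minzer and Safra [6] apply the operators $S_i$ in random order and to random sets of directions. We borrow the use of random sets of directions in Lemma 12. Lange, Rubinfeld and Vasilyan [8] repair functions quickly by switching maximal matchings of violating pairs, which may be far apart.

Random exchanges that sort into a *total* order have been analyzed on the path [1] and on other weighted graphs [9]. The hypercube question raised in [9] orients the edges by a Gray code, and we do not address it.

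Lemma 8 is an elementary form of the concavity of entropy along interpolations in the cube [5, 10–12]. Paths and couplings of maximum entropy are used for this purpose in [11, 12]. The union bound over short descriptions follows the idea of the container method [7].

### 1.6. An open problem

We have not optimized the exponent 9. Does Theorem 1 hold with $\tau=O(1)$?

### Organization

Section 3 reduces both theorems to bounds on the noise. Theorem 3 and Proposition 4 are proved in Section 4. Section 5 develops the approximation by subcubes, and Section 6 uses it to prove Theorem 1.

## 2. Preliminaries

We write $\log$ for $\log_2$, $|x|$ for Hamming weight, $\preceq$ for the coordinatewise order, and $a_+=\max(a,0)$. For a real function $F$ on the cube, let $\|F\|=\sum_x|F(x)|$ and $\|F\|_2^2=\sum_xF(x)^2$. Define
$$V_i(F)=\sum_{(u,v)\text{ of direction }i}(F(u)-F(v))_+,\qquad V(F)=\sum_{i=1}^nV_i(F).$$
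For Boolean $f$, the quantity $V(f)$ counts the violated edges, and we put $M(f)=2^n\epsilon_{\mathrm M}(f)$. Theorem 2 and Proposition 3 of [4] state that
$$M(f)/2\le V(f)\le nM(f).\tag{1}$$

Let $\sigma F$ be the result of sorting the two values of $F$ on a fixed edge. Then
$$\|(\sigma F-\sigma G)_+\|\le\|(F-G)_+\|,\qquad\text{and hence}\qquad\|\sigma F-\sigma G\|\le\|F-G\|.\tag{2}$$
This standard fact is checked directly for Boolean values, and it follows in general by integrating over thresholds. Monotone functions are fixed by $\sigma$. Thus $M(f_t)$ never increases, and $\|f_t-f\|\le2M(f)$.

Each switch preserves the number of ones and raises $\sum_x|x|f_t(x)$ by 1. So there are at most $nM(f)$ switches in all. They occur at rate $V(f_t)\ge M(f_t)/2$, which gives $t\cdot\mathbb EM(f_t)\le2nM(f)$. By the Markov property, Theorem 1 holds with $\tau=4n$. From now on we may assume that $n$ is sufficiently large.

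For $F:\{0,1\}^n\to[0,1]$, define the (nonlinear) operator
$$T_sF=\mathbb EF_s,$$
where $F_s$ is the process started at $F$. By (2), $\|T_sF-T_sG\|\le\|F-G\|$.

Let $F^\theta$ be the indicator of $\{F>\theta\}$. Then $T_sF=\int_0^1T_sF^\theta\,d\theta$ and $V_i(F)=\int_0^1V_i(F^\theta)\,d\theta$. For Boolean $f$, (1) gives $M(f)\le\|f-F^\theta\|+2V(F^\theta)$. Integrating over $\theta$, we obtain
$$M(f)\le\|f-F\|+2V(F).\tag{3}$$

## 3. Reducing the analysis to a bound on the noise

The following lemma takes the place of the switching lemma [4, Lemma 7].

**Lemma 5.** *For every $F:\{0,1\}^n\to[0,1]$ and every $i$,*
$$\int_0^\infty V_i(T_tF)\,dt\le V_i(F).$$

**Proof.** Since $V_i$ is convex, it suffices to treat each threshold of $F$. So let $F=f$ be Boolean, and say $i=1$.

Run a second process $f'_t$ from $f$, in which each edge uses the clock of its mirror image under flipping the first coordinate. Edges of direction 1 keep their own clocks. The two processes have the same law. Put
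$$W_t=\sum_{z\in\{0,1\}^{n-1}}\big(f_t(0z)-f'_t(1z)\big)_++\sum_{z\in\{0,1\}^{n-1}}\big(f'_t(0z)-f_t(1z)\big)_+ .$$
Initially $W_0=2V_1(f)$.

Suppose that the clock of an edge $(0z,0z')$ rings. Then $f_t(0\,\cdot)$ and $f'_t(1\,\cdot)$ are both sorted on $(z,z')$. By (2), the first sum does not increase, and the second is unchanged. Edges $(1z,1z')$ are treated in the same way.

Now suppose that the clock of $(0z,1z)$ rings. Let $(a,b)$ and $(a',b')$ be the values of the two processes on this edge. Its contribution to $W_t$ is $(a-b')_++(a'-b)_+$. Sorting can only lower $a,a'$ and raise $b,b'$, so the contribution does not increase. If $a-b+a'-b'>0$, then one of the pairs is $(1,0)$. That pair becomes $(0,1)$, and the contribution drops to zero. In all cases, therefore, $W_t$ falls by at least $(a-b+a'-b')_+$.

By Jensen's inequality and the equality of the two laws,
$$\frac{d}{dt}\mathbb EW_t\le-\sum_z\big(2T_tf(0z)-2T_tf(1z)\big)_+=-2V_1(T_tf).$$
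Integrate, and use $W_t\ge0$. ∎

Let $s_1,s_2,\dots$ be exponential variables of mean 2, independent of each other and of the clocks. Put $t_j=s_1+\dots+s_j$, with $t_0=0$. The times $t_1,t_2,\dots$ form a Poisson process of rate $1/2$. We call $[t_{j-1},t_j]$ *round $j$*, and define its *noise* as
$$\nu_j=\mathbb E\,\big\|f_{t_j}-T_{s_j}f_{t_{j-1}}\big\|.$$

**Lemma 6.** *For every Boolean $f$ and all integers $m\ge0$ and $k\ge1$,*
$$\mathbb EM(f_{t_{m+k}})\le2^{1-k}nM(f)+\sum_{j=m+1}^{m+k}\nu_j .$$

**Proof.** Let $G_m=f_{t_m}$, and let $G_j=T_{s_j}G_{j-1}$ for $j>m$. The variable $s_j$ is independent of $G_{j-1}$ and has density at most $1/2$. So Lemma 5 gives $\mathbb EV(G_j)\le\frac12\mathbb EV(G_{j-1})$. By (1), $\mathbb EV(G_{m+k})\le2^{-k}nM(f)$.

Since $T_{s_j}$ is a contraction,
$$\mathbb E\|f_{t_j}-G_j\|\le\nu_j+\mathbb E\|f_{t_{j-1}}-G_{j-1}\|.$$
Sum these inequalities, and apply (3) to $f_{t_{m+k}}$ and $G_{m+k}$. ∎

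## 4. Proofs of Theorem 3 and Proposition 4

For Boolean $f$, let $\Lambda(f)=\sum_x(2|x|-n)f(x)$. This equals the number of edges along which $f$ increases, minus $V(f)$. By the Cauchy–Schwarz inequality, $|\Lambda(f)|\le\sqrt n\,2^n$. Each switch raises $\Lambda$ by 2. So there are at most $\sqrt n\,2^n$ switches, and
$$\int_0^\infty\mathbb EV(f_t)\,dt\le\sqrt n\,2^n.\tag{4}$$

**Lemma 7.** *For every Boolean $f$ and every $s\ge0$,*
$$\sum_x\operatorname{Var}f_s(x)\le\frac{12\cdot2^n}{\sqrt n}+\frac8n\,\mathbb EV(f_s).$$

**Proof.** Let $PF(x)$ be the average of $F$ over the $n$ neighbors of $x$. The function $f_s$ is non-constant on exactly $\Lambda(f_s)+2V(f_s)$ edges, so
$$\|f_s-Pf_s\|_2^2\le\|f_s-Pf_s\|\le\tfrac2n\big(\sqrt n\,2^n+2V(f_s)\big).$$

The process $Y_t=PT_{s-t}f_t$, for $0\le t\le s$, is a bounded vector-valued martingale of finite variation. It jumps only at switches. Each jump has the form $P\Delta$ with $\|\Delta\|\le2$, so its squared Euclidean norm is at most $4/n$. Summing the squared jumps gives $\mathbb E\|Y_s-Y_0\|_2^2\le4\cdot2^n/\sqrt n$.

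Finally, $Y_0$ is deterministic and $Y_s=Pf_s$. Hence the sum of the variances is at most
$$\mathbb E\|f_s-Y_0\|_2^2\le2\,\mathbb E\|f_s-Pf_s\|_2^2+2\,\mathbb E\|Y_s-Y_0\|_2^2.\qquad∎$$

**Proof of Theorem 3.** A Boolean variable $B$ satisfies $\mathbb E|B-\mathbb EB|=2\operatorname{Var}B$. Applying Lemma 7 conditionally on $s_j$ and $f_{t_{j-1}}$ gives
$$\nu_j\le24\cdot2^n/\sqrt n+(16/n)\,\mathbb EV(f_{t_j}).$$
By (4), $\sum_{j\ge1}\mathbb EV(f_{t_j})\le\frac12\sqrt n\,2^n$. Lemma 6 with $m=0$ and $k=\lceil2\log n\rceil$ now yields $\mathbb E\,\epsilon_{\mathrm M}(f_{t_k})=O(\log n/\sqrt n)$.

Since $\mathbb Ee^{s_j/4}=2$, we have $\Pr[t_k>8k]\le(2e^{-2})^k\le n^{-2}$. The theorem follows, because $8k\le24\log n$ and the distance never increases. ∎

**Proof of Proposition 4.**

*Item 1.* Let $m=\lfloor n/2\rfloor$. Set $f(x_1z)=0$ if $|z|<m$, $f(x_1z)=1$ if $|z|>m$, and $f(x_1z)=1-x_1$ if $|z|=m$. There are $\binom{n-1}m$ violated edges. They are disjoint, and switching them creates no others. Thus $M(f_t)$ is the number of these edges whose clocks have not yet rung. The finishing time is the maximum of $\binom{n-1}m$ independent standard exponential variables, and both claims follow.

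*Item 2.* By Lemma 5 and continuity in $t$, the function $T_tf$ is monotone in directions $2,\dots,n$. It is also symmetric in these coordinates. Let $h_t$ be the indicator of $\{T_tf>1/2\}$. Then $h_t(0z)$ and $h_t(1z)$ are threshold functions of $|z|$, so one dominates the other. Put $\eta_t=\mathbb E\|f_t-h_t\|$, which is at most $2\sum_x\operatorname{Var}f_t(x)$. By Lemma 7 and (4),
$$\int_0^t\eta_s\,ds=O\big((1+t)2^n/\sqrt n\big).$$

Let $d(F)=\sum_z(F(0z)-F(1z))$ and $d_t=\mathbb E\,d(f_t)$. Then $d_t'=-2\,\mathbb EV_1(f_t)$. The domination gives $V_1(h_t)=d(h_t)_+$, and both $V_1$ and $d$ are 1-Lipschitz. Therefore
$$d_t\le\mathbb EV_1(f_t)\le(d_t)_++2\eta_t .$$
Up to the first zero of $d_t$, it follows that
$$2^{n-1}e^{-2t}-4\int_0^t\eta_s\,ds\ \le\ d_t\ \le\ 2^{n-1}e^{-2t}.$$
After that zero, the left-hand side is nonpositive. Edges of one direction are disjoint, so $\mathbb EM(f_t)\ge\mathbb EV_1(f_t)\ge d_t$. This proves the first claim.

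For the second claim, choose $t\in[1,2]$ with $\eta_t=o(2^n)$. By the last display, both halves of $h_t$ are threshold functions of density between $1/3$ and $2/3$. Hence $\Lambda(h_t)=\Omega(\sqrt n\,2^n)$. By the Cauchy–Schwarz inequality, $\mathbb E\Lambda(f_t)$ differs from this by at most $\sqrt{n2^n\eta_t}=o(\sqrt n\,2^n)$. Since $\Lambda(f)<0$, we get $\int_0^2\mathbb EV(f_s)\,ds=\Omega(\sqrt n\,2^n)$, whereas $V(f)=2^{n-1}$. ∎

## 5. Approximation by subcubes

This section makes no reference to the process. A *path* always follows edges upward, and it may consist of a single point. A *down-set* is a set closed under going down in $\preceq$. A set is *convex* if, whenever it contains $x\preceq y$, it contains the subcube $[x,y]=\{z:x\preceq z\preceq y\}$.

We write $H$ for entropy in natural units. We use Gibbs' inequality in the form
$$H(z)\le\ln\sum_x\omega(x)-\mathbb E\ln\omega(z),\tag{5}$$
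where $\omega$ is any positive function on a set containing the support of $z$.

### 5.1. Convex sets that split into few paths

**Lemma 8.** *Let $x\preceq y$ be random points with $|y|-|x|=k$. There is a random path $z_0,\dots,z_k$, with $z_0$ distributed as $x$ and $z_k$ distributed as $y$, such that:*

1. *Given $z_0$ and $z_k$, the path is uniform among the $k!$ paths joining them.*
2. *$H(z_j)$ is a concave function of $j$.*

**Proof.** Among all laws on paths of length $k$ with these two marginals, take one of maximum entropy. It satisfies Item 1, since otherwise reordering the steps at random would raise the entropy. It is also a Markov chain, since otherwise the Markov chain with the same laws of consecutive pairs would have larger entropy.

Let $i_j$ be the direction of the step from $z_{j-1}$ to $z_j$. Then
$$H(z_{j+1})-H(z_j)=H(i_{j+1}\mid z_j)-H(i_{j+1}\mid z_{j+1}).$$
Exchanging steps $j$ and $j+1$ preserves the law, and it fixes $z_{j-1}$ and $z_{j+1}$. Together with the Markov property, this gives
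$$H(i_j\mid z_{j-1})=H(i_{j+1}\mid z_{j-1})\ge H(i_{j+1}\mid z_{j-1},z_j)=H(i_{j+1}\mid z_j),$$
$$H(i_{j+1}\mid z_{j+1})=H(i_j\mid z_{j+1})\ge H(i_j\mid z_j,z_{j+1})=H(i_j\mid z_j).$$
So the increments of $H(z_j)$ are nonincreasing. ∎

**Lemma 9.** *Let $C$ be a convex set that can be partitioned into $w$ paths. Then all but $O(w\log n)+|C|/n$ of its points can be covered by at most $|C|/n^4$ subcubes contained in $C$.*

**Proof.** As long as some subcube contained in $C$ has at least $n^4$ uncovered points, select it. This selects at most $|C|/n^4$ subcubes. Let $U$ be the set left uncovered.

Put $k=2\lceil6\log n\rceil$. Let $m\ge|C|-kw$ be the number of points that have a $k$-th successor on their path. If $m=0$ we are done. Otherwise apply Lemma 8 to a uniformly chosen such point and its $k$-th successor.

The midpoint $z=z_{k/2}$ satisfies $H(z)\ge\ln m$. The subcube $[z_0,z_k]$ lies in $C$, so it has fewer than $n^4$ points of $U$. Given this subcube, $z$ is uniform on $\binom k{k/2}\ge n^6$ of its points. Hence $\Pr[z\in U]\le n^{-2}$.

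Apply (5) with $\omega=1$ on $C\setminus U$ and $\omega=1/(2n)$ on $U$. It gives
$$|C\setminus U|+\frac{|C|}{2n}\ge m\exp\Big(-\frac{\ln2n}{n^2}\Big)\ge m-\frac{|C|}{2n}.$$
Thus $|U|\le kw+|C|/n$. ∎

### 5.2. Dispersed sets

**Definition 1.** Let $D$ be a down-set. The *depth* of $x\in D$ is
$$r(x)=\max\{|y|-|x|:\ x\preceq y\in D\}.$$
For $X\subseteq D$, we write $X_j$, $X_{\ge j}$ and $X_{<j}$ for the parts of $X$ of the indicated depths. We call $X$ *dispersed in $D$* if there is a map $y:X\to D$ that takes each value at most $n^4$ times and satisfies $x\preceq y(x)$ and $|y(x)|-|x|=r(x)$.

Depth strictly decreases along every edge of $D$, and subsets of dispersed sets are dispersed. Any set can be made dispersed by trimming the down-set slightly.

**Lemma 10.** *Let $D^0$ be a down-set and let $Z\subseteq D^0$. There is a down-set $D\subseteq D^0$ such that $|D^0\setminus D|\le(n+1)|Z|/n^4$ and $Z\cap D$ is dispersed in $D$.*

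**Proof.** Initially all points of $Z$ are unassigned. We process the weights $\ell=n,\dots,0$ in turn.

At weight $\ell$, let $\Gamma(U)$ be the set of points of $D^0$ of weight $\ell$ that lie weakly above some point of $U$. Choose a set $U$ of unassigned points that maximizes $|U|-n^4|\Gamma(U)|$, and mark the points of $\Gamma(U)$. The maximum is nonnegative, so at most $|Z|/n^4$ points are marked.

By maximality, every set $U'$ of unassigned points disjoint from $U$ satisfies $|U'|\le n^4|\Gamma(U')\setminus\Gamma(U)|$. By Hall's theorem, we can assign all unassigned points outside $U$ to unmarked points of weight $\ell$ above them, using each target at most $n^4$ times. The points of $U$ stay unassigned, and they have no unmarked point of weight $\ell$ above them.

Finally, let $D$ be the down-set generated by the unmarked points of $D^0$. All points of $D^0\setminus D$ are marked. Each point of $Z\cap D$ has been assigned to a highest unmarked point above it, and this is a highest point of $D$ above it. ∎

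The next lemma says that a dispersed set can advance one step with little congestion on edges and no accumulation at points.

**Lemma 11.** *Let $X$ be dispersed in $D$, let $j\ge1$, and put $\kappa=5\ln n$. The edges from $X_j$ to $D_{j-1}$ can be given weights in $[0,\kappa/j]$ so that each point meets total weight at most 1, and the sum of all weights is at least $(1-\kappa/j)|X_j|$.*

**Proof.** Let $U\subseteq X_j$ and $W\subseteq D_{j-1}$, and let $E$ be the number of edges from $U$ to $D_{j-1}\setminus W$. We claim that
$$|U|\le|W|+\frac\kappa j\,(|U|+E).\tag{6}$$
In the network with unit capacities at points and capacities $\kappa/j$ on edges, the cut determined by $U$ and $W$ has capacity $|X_j|-|U|+|W|+\kappa E/j$. So (6) implies the lemma, by the max-flow min-cut theorem.

To prove (6), assume $U\ne\emptyset$. Apply Lemma 8 to a uniform $x\in U$ and the point $y(x)$ of Definition 1. Then $H(z_0)=\ln|U|$ and $H(z_j)\ge\ln|U|-4\ln n$. By concavity,
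$$H(z_1)\ge\ln|U|-\frac{4\ln n}j .$$
Since $z_0\in D_j$ and $z_j\in D$, the point $z_1$ has depth exactly $j-1$. By Item 1 of Lemma 8, any given edge is the first step with probability at most $1/(j|U|)$. Hence $\Pr[z_1\notin W]\le E/(j|U|)$.

Apply (5) with $\omega=1$ on $W$ and $\omega=n^{-2}$ on the at most $n|U|$ other possible values of $z_1$. We obtain
$$|W|+\frac{|U|}n\ge|U|\exp\Big(-\frac{4\ln n}j-\frac{2E\ln n}{j|U|}\Big)\ge|U|-\frac{\ln n}j\,(4|U|+2E).$$
Since $j\le n$, this implies (6). ∎

### 5.3. Dispersed sets with few outgoing edges

For $X\subseteq D$ and $x\in X$, let $b(x)$ be the number of edges leading up from $x$ into $D\setminus X$. Define
$$\beta(X)=\sum_{x\in X}\frac{b(x)}{1+r(x)} .$$

**Lemma 12.** *Let $X$ be dispersed in $D$, and let $K,L$ be integers with $\kappa\le K\le n$ and $L\ge K$. There is a union $Q\subseteq D$ of at most $2|X|/n^4$ subcubes such that*
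$$|Q\,\triangle\,X_{\ge L}|\le O(\log n)\cdot\Big(\sum_{m\ge0}|X_{2^mL}|+|X|\sqrt{\kappa/K}+K\beta(X)\Big).$$

**Proof.** We treat each $R=2^mL$ separately. Let
$$S=\{x\in D:R\le r(x)<2R\},\qquad Y=X\cap S,\qquad\alpha=\sqrt{\kappa/K},$$
and let $\beta_R$ be the contribution of the points of $Y$ to $\beta(X)$. The set $S$ is convex.

Choose a set $A$ of directions by including each direction independently with probability $p=K/R$. A *fiber* is a subcube obtained by fixing the coordinates outside $A$. We shall find a set close to $Y$ to which Lemma 9 applies in every fiber.

*Step 1: making $Y$ convex in each fiber.* Let $h$ be 0 on $D_{\ge R}\setminus Y$ and 1 elsewhere. Since $D_{\ge R}$ is a down-set, every edge violated by $h$ leads from $Y$ into $S\setminus X$. Thus $V(h)\le\sum_{x\in Y}b(x)\le2R\beta_R$.

Applying (1) in each fiber gives a Boolean $h'$ that is monotone on every fiber and satisfies $\|h-h'\|\le2\sum_{i\in A}V_i(h)$. Let $C=\{x\in S:h'(x)=1\}$. Then $C$ meets each fiber in a convex set. Every edge with direction in $A$ that leads from $C$ into $S$ ends in $C$. Moreover,
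$$\mathbb E|C\triangle Y|\le2pV(h)\le4K\beta_R .$$

*Step 2: splitting $C$ into few paths.* Take the weights of Lemma 11 for all $R<j<2R$. They lie on edges from $Y$ into $S$, and each is at most $\kappa/R$. At each point, the outgoing weight and the incoming weight are both at most 1. The total weight lies between $|Y|-|X_R|-\alpha|Y|$ and $|Y|$.

Keep only the edges with direction in $A$, and divide their weights by $p$. Consider the outgoing or the incoming weight at one point. Let $\mu\le1$ be its old value and $\lambda$ its new value. The edges involved have distinct directions, so
$$\mathbb E\lambda=\mu,\qquad\operatorname{Var}\lambda\le\frac{\mu\kappa}{Rp}=\mu\alpha^2 .$$
It follows that $\mathbb E(\lambda-1)_+\le2\alpha\mu$. For $\mu\ge1/2$ this comes from $(\lambda-1)_+\le|\lambda-\mu|$, and for $\mu<1/2$ from $(\lambda-1)_+\le(\lambda-\mu)^2$.

We can therefore restore all the bounds of 1 by removing an expected weight of at most $4\alpha|Y|$. What remains is a fractional matching in the bipartite graph of tails and heads. By integrality of bipartite matching, there is a set of edges with directions in $A$, with distinct tails in $Y$ and distinct heads in $S$, whose expected size is at least $|Y|-|X_R|-5\alpha|Y|$.

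Discard the at most $|Y\setminus C|$ edges whose tails are not in $C$. The remaining edges lie inside $C$, and they partition $C$ into paths, each within one fiber. The number $w$ of these paths is $|C|$ minus the number of edges. Since $|C|+|Y\setminus C|=|Y|+|C\setminus Y|$, we get
$$\mathbb Ew\le|X_R|+5\alpha|Y|+4K\beta_R .$$

*Step 3: covering.* Fix $A$ so that $w+|C\triangle Y|\le|X_R|+5\alpha|Y|+8K\beta_R$. If $|C|>2|Y|$, use no subcubes. The error is then $|Y|\le|C\triangle Y|$. Otherwise apply Lemma 9 in every fiber. This gives at most $2|Y|/n^4$ subcubes in $S$, whose union differs from $Y$ in at most
$$|C\triangle Y|+O(w\log n)+2|Y|/n$$
points. Since $1/n\le\alpha$, summing over $R$ proves the lemma. ∎

## 6. Proof of Theorem 1

Fix a Boolean $f$ and put $M=M(f)$. For a Boolean function $h$, let $\mathcal F(h)$ be the family of functions obtainable from $h$ by at most $8M/n^4$ successive operations, each of which overwrites a subcube with a constant. There are $3^n$ subcubes, so
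$$\ln|\mathcal F(h)|\le\frac{8M}{n^4}\ln(1+2\cdot3^n)\le\frac{16M}{n^3}.$$
Define the *description error* of round $j$ as
$$\delta_j=\mathbb E\min_{\varphi\in\mathcal F(f_{t_{j-1}})}\|f_{t_j}-\varphi\| .$$

### 6.1. Short descriptions imply small noise

**Lemma 13.** *For every $j\ge1$, we have $\nu_j\le2\delta_j+48M/n$.*

**Proof.** Condition on $f_{t_{j-1}}=h$ and $s_j=s$. For $\varphi\in\mathcal F(h)$, let $\psi_\varphi=\|h_s-\varphi\|$.

The martingale $\mathbb E[\psi_\varphi\mid h_t]$, for $0\le t\le s$, jumps only at switches. By (2), each jump has size at most 2. By (1), jumps occur at rate at most $nM$. The usual exponential martingale of a Markov jump process, together with $e^u-1-u\le u^2$ for $|u|\le1$, therefore gives
$$\mathbb E\exp\big(\lambda(\mathbb E\psi_\varphi-\psi_\varphi)\big)\le\exp(4\lambda^2snM)\qquad(0\le\lambda\le1/2).$$
Take $\lambda=n^{-2}$, sum over $\varphi$, and apply Jensen's inequality:
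$$\mathbb E\max_\varphi(\mathbb E\psi_\varphi-\psi_\varphi)\le n^2\ln|\mathcal F(h)|+4sM/n\le(16+4s)M/n .$$
Consequently
$$\min_\varphi\mathbb E\psi_\varphi\le\mathbb E\min_\varphi\psi_\varphi+(16+4s)M/n.$$
For every fixed $\varphi$ we also have
$$\mathbb E\|h_s-T_sh\|\le\mathbb E\psi_\varphi+\|\varphi-\mathbb Eh_s\|\le2\,\mathbb E\psi_\varphi.$$
Combine the last two inequalities and average over $h$ and $s$, using $\mathbb Es_j=2$. ∎

### 6.2. Most rounds have short descriptions

**Lemma 14.** *For all integers $N\ge2$ and $K$ with $\kappa\le K\le n$,*
$$\sum_{j=2}^N\delta_j=O(M)\cdot\Big(K\log^3n+\frac{N\log^{3/2}n}{\sqrt K}\Big).$$

**Proof.** Let $g$ be a monotone Boolean function with $\|f-g\|=M$, and let $D^0=g^{-1}(0)$. We describe the change on $D^0$ in each round by at most $4M/n^4$ subcubes contained in $D^0$. The change on $g^{-1}(1)$ is treated identically, because the transformation $f(x)\mapsto1-f(\bar x)$ preserves the dynamics. Here $\bar x$ is the bitwise complement of $x$.

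Regard the ones in $D^0$ as *particles*, which move up when their edges are switched. There are at most $M$ particles, and no new one can enter the down-set $D^0$. Let $Z$ be the set of points of $D^0$ that are ever visited by a particle. Then $|Z|\le(n+1)M$. Take $D$ from Lemma 10, so that $|D^0\setminus D|\le M/n$. For every $t$, the set
$$X(t)=\{x\in D:f_t(x)=1\}$$
is dispersed in $D$ and has at most $M$ points.

The set $D$ depends on the entire trajectory, including its future. This is permitted, because we use $D$ only to exhibit a member of $\mathcal F(f_{t_{j-1}})$. It does not depend on the times $t_j$.

*Claim.* $\displaystyle\mathbb E\int_0^\infty\beta(X(t))\,dt=O(M\log^2n)$.

*Proof of Claim.* Fix a particle. Let $\xi_l$ be the integral, over its stay at the $l$-th point of its trajectory, of the number of violated edges leading up from that point. Put $\xi_l=0$ if there is no such point. The integrand is exactly the rate at which the particle leaves, so $\Pr[\xi_l>a]\le e^{-a}$. A trajectory has at most $n+1$ points, and hence
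$$\mathbb E\max_l\xi_l\le1+\ln(n+1).$$
Every edge counted by $b(x)$ is violated, and the points of $D$ visited by the particle have distinct depths. So, whatever $D$ is, the particle contributes at most $\max_l\xi_l\cdot\sum_{r=0}^n\frac1{1+r}$ to the integral. Summing over the particles proves the claim.

Choose $L$ uniformly from $\{K,\dots,2K-1\}$, independently of everything else. Let $Q_j$ be the set given by Lemma 12 for $X(t_j)$, and let $E_j=|Q_j\triangle X(t_j)_{\ge L}|$.

The integers $2^mL$ are distinct for distinct pairs $(m,L)$. Therefore $\mathbb E\sum_m|X(t_j)_{2^mL}|\le M/K$. Since the times $t_j$ form an independent Poisson process of rate $1/2$, the claim gives $\sum_{j\ge1}\mathbb E\beta(X(t_j))=O(M\log^2n)$. Hence
$$\sum_{j=1}^N\mathbb EE_j=O(M\log n)\cdot\Big(N\sqrt{\kappa/K}+K\log^2n\Big).\tag{7}$$

For $j\ge2$, start from $f_{t_{j-1}}$, write 0 on $Q_{j-1}$, and then write 1 on $Q_j$. This uses at most $4M/n^4$ subcubes. On $D^0$, the result differs from $f_{t_j}$ in at most
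$$E_{j-1}+E_j+\big|X(t_{j-1})_{<L}\,\triangle\,X(t_j)_{<L}\big|+|D^0\setminus D|$$
points.

Each particle visits at most $L$ points of $D_{<L}$. Each visit changes $X(t)_{<L}$ at most twice, once on arrival and once on departure. So the third terms sum to at most $2LM\le4KM$ over all rounds. The fourth terms sum to at most $NM/n$. Together with (7), this proves the lemma. ∎

### 6.3. Conclusion

Let $c$ be a large constant, and put
$$K=\lceil c^2\log^5n\rceil,\qquad N=\lceil cK\log^4n\rceil,\qquad k=\lceil\log(16n)\rceil.$$
For $n$ sufficiently large, Lemmas 13 and 14 give
$$\sum_{j=2}^N\nu_j=O\Big(\frac{NM}{c\log n}\Big),$$
with an implied constant that does not depend on $c$.

The rounds $2,\dots,N$ contain $\lfloor(N-1)/k\rfloor$ disjoint blocks of $k$ consecutive rounds. One of these blocks has total noise $O(M/c)$, which is at most $M/8$ for a suitable $c$. Apply Lemma 6 to this block. Since $M(f_t)$ never increases,
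$$\mathbb EM(f_{t_N})\le2^{1-k}nM+M/8\le M/4 .$$
By Markov's inequality, $\Pr[t_N>8N]\le1/4$. Therefore $\mathbb EM(f_{8N})\le M/2$.

This holds for every Boolean $f$. By the Markov property, Theorem 1 follows with $\tau=8N=O(\log^9n)$. ∎
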